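# A SHARP DARBO THEOREM FOR NONCOMPACT CONVEX VALUES AND SET-VALUED QUASIVARIATIONAL INCLUSIONS

Claude

*Autonomous unpublished manuscript*

In this paper we study mappings with bounded closed convex values in a separable infinite-dimensional Hilbert space which satisfy Darbo's $k$-set-contraction inequality for the Hausdorff metric. The values need not be compact and the mappings need not be Lipschitz. We prove that all such self-mappings with closed graph of bounded closed convex sets have fixed points if and only if $k\le 1/\sqrt e$. For lower semicontinuous mappings on bounded sets we construct continuous selections which multiply the Hausdorff measure of noncompactness by at most any given $k'>\sqrt e\,k$, and the factor $\sqrt e$ is optimal. Under strong monotonicity, Lipschitz and linear growth assumptions, we then find the exact condition on the constants which guarantees a solution of a generalized set-valued strongly nonlinear quasivariational inclusion containing such mappings.

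**Key Words :** Quasivariational Inclusion; Set-Valued Mapping; Measure of Noncompactness; Fixed Point; Continuous Selection

## 1. INTRODUCTION

Quasivariational inequalities and inclusions describe equilibria whose constraints move with the unknown. In infinite dimensions their solutions are usually obtained either from compactness or from a contraction, and a basic question is how far both assumptions can be relaxed.

In 1994, Hassouni and Moudafi [8] treated single-valued variational inclusions by resolvents. Set-valued problems were considered by Huang [10] and, under a compactness condition, by Noor [16]. In 2000, Shim et al. [21] solved a general inclusion with a set-valued shift and noncompact values. Their proof follows Nadler [14] and needs small Lipschitz constants for the Hausdorff metric. For a single-valued shift of a convex set, Nesterov and Scrimali [15] improved the smallness condition, and Wachsmuth [22] showed that their condition is sharp for unique solvability.

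For single-valued mappings, the theorem of Darbo [3] unites the two methods. Its classical set-valued form, due to Himmelberg, Porter and Van Vleck [9], measures the noncompactness of the union of the values, and this forces each value to be compact. For noncompact convex values there are theorems of Krasnosel'skii type [19, 20], in which a contraction and a compact mapping must be given separately. Lipschitz selections do not offer a reduction to the single-valued case, since in infinite dimensions they need not exist [11, 17].

In this paper we treat Darbo's condition as Nadler treated Banach's, and impose it on the mapping into the metric space of sets. For bounded closed convex values in a separable Hilbert space we obtain the following results.

- On a bounded domain, such a mapping contains a compact-valued one, and in the lower semicontinuous case a continuous selection, with control of the measure of noncompactness. The optimal loss is the factor $\sqrt e$ (Theorem 4.1 and Remark 4.2).
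- For mappings with closed graph, Darbo's theorem holds when $k\le1/\sqrt e=0.6065\ldots$, the endpoint included. In infinite dimensions it fails for every larger $k$, even for Hausdorff continuous mappings (Theorems 4.2 and 4.4).
- In the inclusion of [21], the set-valued shift and the set-valued perturbation may be mappings of this kind with closed graphs and linear growth. We determine exactly which constants guarantee a solution (Theorems 4.3 and 4.5).

Thus the theorems of Nadler and Darbo both hold for all $k<1$, while their common generalization has a smaller threshold. Our results do not replace Nadler's argument for Lipschitz mappings, which needs no convexity and also gives a convergent iteration.

## 2. PRELIMINARIES

Throughout, $H$ is a real separable infinite-dimensional Hilbert space. We write $CB(H)$ for the family of its nonempty bounded closed subsets, $CC(H)$ for the convex ones, and $\mathcal H$ for the Hausdorff metric. The closed ball of radius $r$ about $0$ is $B_r$.

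Let $S:H\to CB(H)$, $T,G:H\to CC(H)$, $p,m:H\to H$ and $N:H\times H\to H$ be given, and let $M$ be maximal monotone. The problem of [21] is to find $u\in H$, $x\in Su$, $y\in Tu$, $z\in Gu$ such that

$$p(u)-m(z)\in \operatorname{dom}M,\qquad 0\in N(x,y)+M(p(u)-m(z)).\tag{2.1}$$

Two special cases will be of interest.

(I) If $S$ is single-valued, $N(x,y)=x$, $p=m=I$ and $M$ is the normal cone of a closed convex set $K$, then (2.1) is the quasivariational inequality

$$z\in Gu,\quad u\in z+K,\quad \langle Su,v-u\rangle\ge0\ \text{ for all } v\in z+K.\tag{2.2}$$

(II) If also $K=\{0\}$, then (2.2) is the fixed point problem $u\in Gu$.

For a subset $A$ of a metric space, the Kuratowski measure $\mu(A)$ is the infimum of the numbers $d$ such that $A$ is a finite union of sets of diameter at most $d$. For bounded $A\subset H$, the Hausdorff measure $\chi(A)$ is the infimum of the numbers $r$ such that finitely many balls of radius $r$ cover $A$. We distinguish

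$$G(A)=\bigcup_{u\in A}Gu\subset H\qquad\text{and}\qquad G[A]=\{Gu:u\in A\}\subset (CC(H),\mathcal H).$$

*Definition 2.1* — Let $D\subset H$ and $k\ge0$. A mapping $G:D\to CC(H)$ is *$k$-set-Lipschitz* if $\mu(G[A])\le k\mu(A)$ for every bounded $A\subset D$.

For such a mapping, $G(A)$ is bounded whenever $A$ is. Closed graphs and lower semicontinuity always refer to the norm topology.

*Remark 2.1* : Every mapping which is $k$-Lipschitz for $\mathcal H$ is $k$-set-Lipschitz. So is every mapping satisfying the classical condition $\mu(G(A))\le k\mu(A)$. Indeed, if finitely many sets of diameter at most $d$ cover $G(A)$, then two values meeting the same members of the cover are within Hausdorff distance $d$. The constants add under sums and multiply under composition with a single-valued set contraction on the right. In particular, adding a compact mapping does not change $k$.

We fix an orthonormal basis and let $P_n$ be the orthogonal projection onto the span of its first $n$ vectors. "Diagonal" refers to this basis. We use the following known results.

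*Lemma 2.1* [1, 18] — For bounded $A\subset H$,

$$\chi(A)=\lim_{n\to\infty}\sup_{u\in A}\|u-P_nu\|,\qquad \chi(\overline{\operatorname{co}}\,A)=\chi(A),\qquad \sqrt2\,\chi(A)\le\mu(A).$$

A decreasing sequence of nonempty bounded closed sets $A_i$ with $\chi(A_i)\to0$ has a nonempty compact intersection.

*Lemma 2.2* [4, 5] — A set-valued self-mapping of a nonempty compact convex subset of a Banach space, with closed graph and nonempty convex values, has a fixed point.

*Lemma 2.3* [13] — A lower semicontinuous mapping from a metric space to the nonempty closed convex subsets of a Banach space has a continuous selection.

## 3. ITERATIVE ALGORITHM FOR SELECTIONS

In this section $D\subset H$ is nonempty and bounded, and $G:D\to CC(H)$ is $k$-set-Lipschitz. Our aim is to find points of $Gu$ whose tails are controlled, at all scales simultaneously, by the tails of $u$. We begin with a single scale. The convexity argument is the one used for quasicentral approximate units [2].

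*Lemma 3.1* — Let $\mathcal Y$ be a finite family of selections of $G$, not necessarily continuous, and let $q\ge1$ and $\varepsilon>0$. There is a finite convex combination $Q$ of the projections $P_n$, $n\ge q$, such that

$$d(Qy(u),Gu)\le\sqrt2\,k\,\|u-P_qu\|+\varepsilon\qquad(u\in D,\ y\in\mathcal Y).$$

PROOF : For $n\ge q$ put

$$f_n(u)=\sum_{y\in\mathcal Y}\Big(d(P_ny(u),Gu)-\sqrt2\,k\,\|u-P_qu\|\Big)_+ .$$

These functions are uniformly bounded. Hence the closure $X$ of $\{(f_n(u))_{n\ge q}:u\in D\}$ in the product topology is compact and metrizable. We claim that $x_n\to0$ for each $x\in X$.

Write $x_n=\lim_i f_n(u_i)$ with $u_i\in D$. Passing to a subsequence, we may assume that $u_i\rightharpoonup\bar u$, $\|u_i-\bar u\|\to r$ and $y(u_i)\rightharpoonup c_y$ for $y\in\mathcal Y$, and that $|\langle u_i-\bar u,u_l-\bar u\rangle|\le1/i$ for $l>i$. Then $\mu(\{u_i\})\le\sqrt2\,r$.

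Given $\tau>0$, there is therefore an infinite set $J$ of indices such that $\mathcal H(Gu_i,Gu_l)\le\sqrt2\,kr+\tau$ for $i,l\in J$. The function $d(\cdot,Gu_i)$ is convex and continuous, hence weakly lower semicontinuous. Thus

$$d(c_y,Gu_i)\le\sqrt2\,kr+\tau\qquad(i\in J).$$

As $i\to\infty$ we have $P_ny(u_i)\to P_nc_y$ in norm and $\|u_i-P_qu_i\|^2\to r^2+\|\bar u-P_q\bar u\|^2$. Since $\tau$ is arbitrary, it follows that $x_n\le\sum_y\|P_nc_y-c_y\|$. This proves the claim.

By dominated convergence, the coordinate functions tend weakly to $0$ in $C(X)$. Mazur's theorem gives a finite convex combination with $\sum\lambda_nf_n\le\varepsilon$ on $D$. By convexity of $d(\cdot,Gu)$, the operator $Q=\sum\lambda_nP_n$ has the required property. ∎

Let $\Pi_C$ denote the nearest point mapping onto $C\in CC(H)$. We now truncate and project alternately, and keep all the selections produced.

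*Algorithm 3.1* — Put $n_1=1$ and $\mathcal Y_0=\emptyset$. For $j=1,2,\ldots$ proceed as follows.

1. Choose a finite set $Z_j\subset P_{n_j}H$ containing $0$, such that each point of $P_{n_j}G(D)$ is within $2^{-j}$ of $Z_j$.
2. Form $\mathcal Y_j$ by adding to $\mathcal Y_{j-1}$ the selections $u\mapsto\Pi_{Gu}z$ for $z\in Z_j$, and $u\mapsto\Pi_{Gu}Q_{j-1}y(u)$ for $y\in\mathcal Y_{j-1}$.
3. Let $Q_j$ be given by Lemma 3.1 for $\mathcal Y_j$, $q=n_j$ and $\varepsilon=2^{-j}$. Choose $n_{j+1}$ larger than all indices occurring in $Q_j$.

We put

$$R_j=I-P_{n_{j+1}},\qquad a_j(u)=\sqrt2\,k\,\|u-P_{n_j}u\|+2^{-j},\qquad \mathcal Y_j(u)=\{y(u):y\in\mathcal Y_j\}.$$

The functions $a_j$ are positive and continuous, and decrease pointwise to $0$. The operators $Q_j$ are diagonal with entries in $[0,1]$, and

$$Q_lQ_j=Q_j\quad(j<l),\qquad R_lQ_j=0\quad(j\le l),\tag{3.1}$$

$$d(Q_jy,\mathcal Y_{j+1}(u))\le a_j(u)\qquad(y\in\mathcal Y_j(u)).\tag{3.2}$$

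Each correction in (3.2) improves the later tails but may spoil the earlier ones. We balance these effects by averaging over the scales at which corrections are made, in the spirit of the randomly shifted geometric scales of [6]. The next lemma supplies the weights.

*Lemma 3.2* — There are a constant $c_1>0$, positive continuous functions $\omega,E$ on $\mathbb R$ and a continuous function $\zeta$ on $\mathbb R$ such that, with $K(t,x)=\min\{1,e^{\zeta(t)-x}\}$, we have for all $x\in\mathbb R$

$$\int_{-\infty}^x\omega(t)K(t,x)\,dt=1,\qquad \int_{\mathbb R}\frac{\omega(t)^2K(t,x)^2}{E(t)e^t}\,dt=e^{-x},\tag{3.3}$$

and

$$E(t)\le\frac e2+3\quad(t<0),\qquad E(t)\le\frac e2-c_1e^{-t/2}\quad(t\ge0).\tag{3.4}$$

PROOF : Fix a positive $C^2$ function $g$ which is constant for $t\le-1$ and equals $e^{-t/2}$ for $t\ge0$. Put $\omega=(1+\varepsilon g)/2$, where $\varepsilon\in(0,1/20]$ is so small that $\omega$ and $\omega+\omega'$ take values in $[1/4,3/4]$.

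If $\Omega$ is a primitive of $\omega$, then $\Omega$ and $\Omega+\omega-1$ are increasing diffeomorphisms of $\mathbb R$. So the equation

$$\int_t^{\zeta(t)}\omega=1-\omega(\zeta(t))\tag{3.5}$$

defines an increasing diffeomorphism $\zeta$, and $\omega(t)=(\omega+\omega')(\zeta(t))\,\zeta'(t)$. Since $1/2<\omega<1$, the number $\ell=\zeta(t)-t$ lies in $(0,1)$. Define

$$E(t)=\frac{2\omega(t)^2e^{\ell}}{\zeta'(t)}=2\,\omega(t)\,(\omega+\omega')(\zeta(t))\,e^{\ell}.$$

Split the first integral in (3.3) at $\zeta^{-1}(x)$ and substitute $z=\zeta(t)$ in the lower part. By (3.5), the integral equals

$$1-\omega(x)+e^{-x}\int_{-\infty}^x(\omega+\omega')(z)e^z\,dz=1.$$

The same substitution turns the second integral into $\frac12\int_{\mathbb R}\min\{1,e^{z-x}\}^2e^{-z}\,dz=e^{-x}$.

We have $E\le9e/8$ everywhere, which gives the first bound in (3.4). For $t\ge0$ put $\tau=\varepsilon e^{-t/2}$. Then (3.5) reads $\ell-1=-\tau(2-e^{-\ell/2})$, so that $\ell\ge0.9$. Consequently

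$$\ln\frac{2E(t)}e=\ln(1+\tau)+\ln\Big(1+\frac\tau2e^{-\ell/2}\Big)+\ell-1\le-\tau\Big(1-\frac32e^{-\ell/2}\Big)\le-\frac\tau{25}.$$

Hence $E(t)\le e/2-\tau/25$, and we take $c_1=\varepsilon/25$. ∎

*Remark 3.1* : The simpler choice $\omega=1/2$, $\zeta(t)=t+1$, $E=e/2$ also satisfies (3.3). It shows where the constant comes from. The perturbation is needed only to reach the endpoint $k=1/\sqrt e$.

The following is the main estimate. We put $I_0=2+4/c_1$ and $c_0=2/I_0^2$, so that $0<c_0<1/2$.

*Lemma 3.3* — Let $Q_0=0,Q_1,\ldots,Q_n,Q_{n+1}=I$ be any diagonal operators with entries in $[0,1]$, and let $I=R_0\ge\cdots\ge R_n$ be diagonal projections, such that (3.1) holds. Let $a_0\ge\cdots\ge a_n>0$. Let $Y_0\subset\cdots\subset Y_{n+1}$ be nonempty finite subsets of $H$ with

$$d(Q_jy,Y_{j+1})\le a_j\qquad(y\in Y_j,\ 0\le j\le n).$$

Then there is $y\in\operatorname{co}Y_{n+1}$ such that

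$$\|R_jy\|^2\le\frac e2a_j^2-c_0\frac{a_j^4}{a_0^2}\qquad(0\le j\le n).$$

PROOF : By scaling we may assume $a_0=1$. The functions $\|R_jy\|^2$ are convex and continuous on the compact convex set $\operatorname{co}Y_{n+1}$. By the minimax theorem and continuity in the weights, it suffices to find, for given $w_0,\ldots,w_n>0$, a point $y$ of this set with

$$\sum_jw_j\|R_jy\|^2\le\sum_jw_j\Big(\frac e2a_j^2-c_0a_j^4\Big).\tag{3.6}$$

Put $t_j=\ln(w_0+\cdots+w_j)$ and $t_{-1}=-\infty$. Let $a(t)=a_j$ on $(t_{j-1},t_j]$ and $a(t)=0$ for $t>t_n$. Then $\int a^re^t\,dt=\sum w_ja_j^r$ for $r>0$.

Multiplying the weights by a common factor, we may assume that $\int a^2e^{t/2}\,dt=I_0$. Since $a$ is nonincreasing, $2a(t)^2e^{t/2}\le I_0$ for all $t$. Hence $c_0\sum w_ja_j^4\le c_0I_0^2/2=1$. From (3.4) and $a\le1$ we get

$$\Xi:=\int_{\mathbb R}Ea^2e^t\,dt\le\frac e2\sum_jw_ja_j^2+3-c_1(I_0-2)=\frac e2\sum_jw_ja_j^2-1 .$$

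Thus $\Xi$ is at most the right side of (3.6).

Let $\Delta_j=R_j-R_{j+1}$, where $R_{n+1}=0$. The left side of (3.6) equals $\sum e^{t_j}\|\Delta_jy\|^2$. This is the square of an equivalent norm on $H$, whose dual norm is given by $|\nu|_*^2=\sum e^{-t_j}\|\Delta_j\nu\|^2$. By separation, it remains to prove

$$\min_{y\in Y_{n+1}}\langle y,\nu\rangle\le\Xi^{1/2}|\nu|_*\qquad(\nu\in H).\tag{3.7}$$

Fix $\nu$ and put $V_j=\min_{y\in Y_j}\langle Q_jy,\nu\rangle$. Then $V_0=0$, and $V_{n+1}$ is the left side of (3.7). For $j\le n$ take a minimizer $y\in Y_j$, and choose $h$ with $\|h\|\le a_j$ and $Q_jy+h\in Y_{j+1}$. By (3.1),

$$V_l-V_j\le\langle h,Q_l\nu\rangle\qquad(j<l\le n+1).\tag{3.8}$$

Let $t\in(t_{j-1},t_j]$. Put $K_i=K(t,t_i)$ for $0\le i\le n$ and $K_{n+1}=0$. These numbers are nonincreasing in $i$. Multiplying (3.8) by $K_{l-1}-K_l$ and summing over $l$, we obtain

$$\sum_{i=j}^nK_i(V_{i+1}-V_i)\le\langle h,B\nu\rangle,\qquad B=\sum_{l=j+1}^{n+1}(K_{l-1}-K_l)Q_l .$$

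On the range of $\Delta_i$ the operators $Q_l$ with $l\le i$ vanish, so the diagonal entries of $B$ there lie in $[0,K_i]$. Therefore

$$\sum_{i:\,t_i\ge t}K(t,t_i)(V_{i+1}-V_i)\le a(t)\Big(\sum_{i=0}^nK(t,t_i)^2\|\Delta_i\nu\|^2\Big)^{1/2}.$$

For $t>t_n$ both sides are zero. Multiply by $\omega(t)$ and integrate over $\mathbb R$. By the first identity in (3.3), the left side becomes $V_{n+1}$. By the Cauchy–Schwarz inequality and the second identity, the right side becomes at most $\Xi^{1/2}|\nu|_*$. This proves (3.7). ∎

We return to the notation of Algorithm 3.1 and write $\Lambda=\sqrt{e/2}$.

*Lemma 3.4* — Let $u\in D$, $q\ge1$, $z\in Z_q$ and $b\ge\max\{d(z,Gu),a_q(u)\}$. Then there is $y\in Gu$ with $\|y-z\|\le\Lambda b$ and

$$\|R_jy\|^2\le\frac e2a_j(u)^2-c_0\frac{a_j(u)^4}{b^2}\qquad\text{for all } j\ge q.$$

PROOF : For $j\ge q$ we have $Q_jz=z$ and $R_jz=0$. Also $d(z,\mathcal Y_q(u))\le b$. By (3.1) and (3.2), for each $n\ge q$ we can apply Lemma 3.3 to the operators $0,Q_q,\ldots,Q_n,I$, the projections $I,R_q,\ldots,R_n$, the numbers $b,a_q(u),\ldots,a_n(u)$ and the sets

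$$\mathcal Y_q(u)-z,\quad \mathcal Y_q(u)-z,\quad \mathcal Y_{q+1}(u)-z,\quad\ldots,\quad \mathcal Y_{n+1}(u)-z.$$

This gives a point of $Gu$ satisfying the first inequality and those with $q\le j\le n$. Each inequality defines a weakly closed set and $Gu$ is weakly compact, so one point satisfies them all. ∎

## 4. EXISTENCE AND NONEXISTENCE THEOREMS

In this section we derive the selection and fixed point theorems, apply them to the problem (2.1), and show that the constants cannot be improved.

*Theorem 4.1* — *Let $D\subset H$ be nonempty and bounded, and let $G:D\to CC(H)$ be $k$-set-Lipschitz.*

*(i) There are $c>0$ and a mapping $\tilde G$ on $D$ with nonempty compact convex values $\tilde Gu\subset Gu$ such that*

$$\chi(\tilde G(A))^2\le e\,k^2\chi(A)^2\big(1-c\,\chi(A)^2\big)\qquad(A\subset D).\tag{4.1}$$

*If $G$ has closed graph, so has $\tilde G$.*

*(ii) If $G$ is lower semicontinuous and $k'>\sqrt e\,k$, then $G$ has a continuous selection $g$ with $\chi(g(A))\le k'\chi(A)$ for all $A\subset D$.*

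PROOF : (i) Let $b$ bound $a_1(u)$ and $d(0,Gu)$ on $D$. The function $\Psi(a)=(ea^2/2-c_0a^4/b^2)^{1/2}$ is continuous and increasing on $[0,b]$. Put

$$\tilde Gu=\{y\in Gu:\|R_jy\|\le\Psi(a_j(u))\text{ for all }j\ge1\}.$$

This set is closed and convex, and it is nonempty by Lemma 3.4 with $q=1$ and $z=0$. Lemma 2.1 gives $\chi(\tilde G(A))\le\Psi(\sqrt2\,k\,\chi(A))$, which implies (4.1). Taking $A=\{u\}$ shows that the values are compact. The last assertion follows from the continuity of the $a_j$.

(ii) Choose $\Lambda'>\Lambda$ with $\sqrt2\,k\Lambda'\le k'$, and put

$$\Phi u=\{y\in Gu:\|R_jy\|\le\Lambda'a_j(u)\text{ for all }j\ge1\}\supset\tilde Gu .$$

Every selection of $\Phi$ satisfies the required estimate. By Lemma 2.3, it suffices to show that $\Phi$ is lower semicontinuous.

Let $y_0\in\Phi u_0$ and $\varepsilon>0$. Moving $y_0$ slightly towards a point of $\tilde Gu_0$, we may assume that $\|R_jy_0\|\le\Lambda''b_j$ for all $j$, where $b_j=a_j(u_0)$ and $\Lambda\le\Lambda''<\Lambda'$.

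For each $q\ge2$ there is $z\in Z_q$ with

$$\|z-y_0\|\le\|R_{q-1}y_0\|+2^{-q}\le(\Lambda'+1)b_{q-1}.$$

Since $G$ is lower semicontinuous, Lemma 3.4 applies with $b=(\Lambda'+2)b_{q-1}$ for all $u$ in a neighbourhood of $u_0$ depending on $q$. It gives $y^q\in Gu$ with

$$\|y^q-y_0\|\le Cb_{q-1},\qquad\|R_jy^q\|\le\Lambda a_j(u)\quad(j\ge q),$$

where $C$ depends only on $\Lambda'$.

Choose an integer $n$ with $\Lambda''+2C/n<\Lambda'$. Then choose $2\le q_1<\cdots<q_n$ with $Cb_{q_1-1}<\varepsilon$ and $b_{q_{i+1}-1}\le b_{q_i-1}/2$. For $u$ near $u_0$, the mean $y$ of $y^{q_1},\ldots,y^{q_n}$ lies in $Gu$ and satisfies $\|y-y_0\|<\varepsilon$.

For $j\ge q_n$ we have $\|R_jy\|\le\Lambda a_j(u)$. For each of the finitely many $j<q_n$ we have $\sum_{q_i>j}b_{q_i-1}\le2b_j$, and so

$$\|R_jy\|\le\Lambda''\max\{a_j(u),b_j\}+\frac{2C}nb_j .$$

The right side is at most $\Lambda'a_j(u)$ when $u$ is near $u_0$. Thus $y\in\Phi u$ for all such $u$. ∎

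*Theorem 4.2* — *Let $D\in CC(H)$, and let $G:D\to CC(H)$ have closed graph and satisfy $G(D)\subset D$. If $G$ is $k$-set-Lipschitz with $k\le1/\sqrt e$, then $G$ has a fixed point.*

PROOF : We apply Darbo's construction to the mapping $\tilde G$ of Theorem 4.1. Let $D_0=D$ and $D_{i+1}=\overline{\operatorname{co}}\,\tilde G(D_i)$. These sets decrease, and by (4.1) the numbers $r_i=\chi(D_i)$ satisfy $r_{i+1}^2\le r_i^2(1-cr_i^2)$, where we take $c$ so small that $cr_0^2<1$. Hence $r_i\to0$. The set $\bigcap D_i$ is nonempty, compact, convex and invariant under $\tilde G$, so Lemma 2.2 applies. ∎

We now turn to the problem (2.1). Let $\alpha,\beta,\eta,\xi,\delta,\sigma,\lambda>0$ and $\gamma,s\ge0$, with $\alpha\le L:=\beta\eta$, $\delta\le\sigma$ and $\gamma+s>0$. We use the following assumptions.

(A1) $S$ is $\eta$-Lipschitz for $\mathcal H$. The mapping $N$ is $\beta$-Lipschitz in its first argument and $\xi$-Lipschitz in its second. For all $u_1,u_2,y\in H$ and $x_i\in Su_i$,

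$$\langle N(x_1,y)-N(x_2,y),u_1-u_2\rangle\ge\alpha\|u_1-u_2\|^2 .$$

(A2) $p$ is $\delta$-strongly monotone and $\sigma$-Lipschitz, and $m$ is $\lambda$-Lipschitz.

(A3) $T,G:H\to CC(H)$ have closed graphs, $T$ is $\gamma$-set-Lipschitz and $G$ is $s$-set-Lipschitz. For some $C_0\geq 0$ and all $u\in H$,

$$Tu\subset B_{\gamma\|u\|+C_0},\qquad Gu\subset B_{s\|u\|+C_0}.$$

Assumptions (A1) and (A2) are those of [21]. For convex values, (A3) follows from the Lipschitz conditions imposed there on $T$ and $G$.

Put $\phi_1=\arccos(\alpha/L)$ and $\phi_2=\arccos(\delta/\sigma)$. Our condition on the constants is

$$\phi_1+\phi_2+\arcsin\frac{\sqrt e\,\xi\gamma}{L}+\arcsin\frac{\sqrt e\,\lambda s}{\sigma}\le\frac\pi2,\tag{4.2}$$

which includes the requirement that both arguments of $\arcsin$ are at most $1$.

*Lemma 4.1* — Assume (A1), (A2) and (4.2). For each $(y,z)\in H\times H$ there is exactly one $u=\Theta(y,z)$ satisfying (2.1) for some $x\in Su$. The mapping $\Theta$ is Lipschitz. Moreover, if $r\ge0$, $\|y_1-y_2\|\le\sqrt e\,\gamma r$ and $\|z_1-z_2\|\le\sqrt e\,sr$, then

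$$\|\Theta(y_1,z_1)-\Theta(y_2,z_2)\|\le r.\tag{4.3}$$

PROOF : First, $N(x,y)$ does not depend on the choice of $x\in Su$, as observed by Liu and Li [12]. Indeed, let $x,x'\in Su$ and $h=N(x,y)-N(x',y)$. Choose $x_t\in S(u+th)$ with $x_t\to x'$ as $t\downarrow0$. Then $\langle N(x_t,y)-N(x,y),h\rangle\ge0$, and in the limit $h=0$. Denote the common value by $A_yu$. The mapping $A_y$ is $\alpha$-strongly monotone and $L$-Lipschitz.

By (4.2) we have $\phi_1+\phi_2<\pi/2$, $\sqrt e\,\xi\gamma\le\alpha$ and $\sqrt e\,\lambda s\le\delta$. For $h=u_1-u_2\ne0$, the vectors $a=A_yu_1-A_yu_2$ and $b=p(u_1)-p(u_2)$ make angles at most $\phi_1$ and $\phi_2$ with $h$. Hence

$$\langle a,b\rangle\ge\alpha\delta\cos(\phi_1+\phi_2)\|h\|^2.\tag{4.4}$$

Since $p$ is a bi-Lipschitz bijection, $A_yp^{-1}$ is Lipschitz and strongly monotone. So for small $\rho>0$ the mapping

$$v\mapsto m(z)+(I+\rho M)^{-1}\big(v-m(z)-\rho A_yp^{-1}v\big)$$

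is a contraction. As in [21, Lemma 3.1], $u$ satisfies (2.1) exactly when $p(u)$ is its fixed point. This defines $\Theta$.

Now let $u_i=\Theta(y_i,z_i)$, and define $h,a,b$ as above with $y=y_1$. Put $v=A_{y_1}u_2-A_{y_2}u_2$ and $w=m(z_1)-m(z_2)$. Then $\|v\|\le\xi\|y_1-y_2\|$ and $\|w\|\le\lambda\|z_1-z_2\|$. The monotonicity of $M$ gives

$$\langle a+v,b-w\rangle\le0.\tag{4.5}$$

Thus $\langle a,b\rangle\le L\|h\|\|w\|+\sigma\|h\|\|v\|+\|v\|\|w\|$. Together with (4.4), this shows that $\Theta$ is Lipschitz.

Suppose that (4.3) fails, and put $\theta=r/\|h\|<1$. Then $\|v\|\le\tau\|h\|$ with $\tau=\theta\sqrt e\,\xi\gamma<\alpha$. Writing $\|a\|=l\|h\|$, where $\alpha\le l\le L$, we see that $a+v\ne0$ and

$$\angle(h,a+v)\le\arccos\frac\alpha l+\arcsin\frac\tau l\le\phi_1+\arcsin\frac\tau L .$$

The last step holds because the middle expression is increasing in $l$ when $\tau<\alpha$. Likewise $b-w\ne0$ and $\angle(h,b-w)\le\phi_2+\arcsin(\theta\sqrt e\,\lambda s/\sigma)$. Since $\theta<1$ and $\gamma+s>0$, condition (4.2) shows that these two angles have sum less than $\pi/2$. This contradicts (4.5). ∎

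*Theorem 4.3* — *If (A1)–(A3) and (4.2) hold, then the problem (2.1) has a solution.*

PROOF : By Lemma 4.1, there is a constant $C$, independent of $R$, such that $\|\Theta\|\le R/\sqrt e+C$ on $B_{\gamma R+C_0}\times B_{sR+C_0}$. Fix $R$ with $R/\sqrt e+C\le R$. Apply Theorem 4.1(i) to $T$ and $G$ on $B_R$, with a common constant $c<R^{-2}$. Define

$$U_0=B_R,\qquad W_i=\overline{\operatorname{co}}\,\tilde T(U_i)\times\overline{\operatorname{co}}\,\tilde G(U_i),\qquad U_{i+1}=\Theta(W_i).$$

Since $U_1\subset U_0$, both sequences decrease.

Let $r_i=\chi(U_i)$ and $r_i'=r_i(1-cr_i^2)^{1/2}$. By (4.1), the two factors of $W_i$ have Hausdorff measures at most $\sqrt e\,\gamma r_i'$ and $\sqrt e\,sr_i'$. Cover each factor by finitely many balls of slightly larger radius. Then (4.3) and the Lipschitz continuity of $\Theta$ give $r_{i+1}\le r_i'$. Hence $r_i\to0$, and $W=\bigcap W_i$ is nonempty, compact and convex.

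The mapping $(y,z)\mapsto\tilde T\Theta(y,z)\times\tilde G\Theta(y,z)$ sends $W_i$ into $W_{i+1}$, and so $W$ into itself. It has closed graph and nonempty convex values. By Lemma 2.2 it has a fixed point $(y,z)$. With $u=\Theta(y,z)$ we have $y\in Tu$ and $z\in Gu$, and (2.1) holds. ∎

*Remark 4.1* : For the problem (2.2), condition (4.2) becomes $s\le\alpha/(\sqrt e\,L)$, and it is unaffected by adding to $G$ a bounded, continuous, compact mapping. The condition in [21] requires $G$ to be Lipschitz with $2s<1-\sqrt{1-\alpha^2/L^2}$, which for convex values is more restrictive. The condition $s<\alpha/L$ of [15, 22] concerns a single-valued Lipschitz shift.

It remains to prove sharpness.

*Theorem 4.4* — *For every $k>1/\sqrt e$ there are $R>0$ and an $\mathcal H$-continuous $k$-set-Lipschitz mapping $G_0:H\to CC(H)$ such that $G_0(H)\subset B_R$ and $\inf_{u\in H}d(u,G_0u)>0$.*

PROOF : Choose $\theta\in(0,1)$ with $\kappa:=\sqrt e\,k\theta>1$. Next choose an integer $n\ge3$ and then $R>\ln n$ such that

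$$\theta(2+\ln n)\le\ln n-1,\qquad\frac{R+\ln n}{R-\ln n}\le\kappa .$$

Identify $H$ with $L^2(0,\infty)^n$ and write $u=(u_1,\ldots,u_n)$. Let $f_t$ be the indicator function of $[t,t+1]$.

Put $r_1=\theta$ and $r_i=\theta/\sqrt{i-1}$ for $2\le i\le n$. Let $t_i(u)>0$ be the solution of

$$\|u\,\mathbf 1_{(t,\infty)}\|+1/t=r_i .$$

The left side is continuous in $(t,u)$ and strictly decreasing in $t$ from $\infty$ to $0$. So each $t_i$ is well defined and continuous, and $t_1\le\cdots\le t_n$. If $\chi(A)<r_i$, then finitely many balls of a radius less than $r_i$ cover $A$, and hence $t_i$ is bounded on $A$. Define

$$\Gamma u=\Big\{y\in H:\ y_1,\ldots,y_n\ge0,\ \ \sum_{i\le l}\langle y_i,f_{t_i(u)}\rangle\ge\ln l\ \text{ for }1\le l\le n\Big\},\qquad G_0u=\Gamma u\cap B_R .$$

These sets are closed and convex. They contain the point $v=((\ln n)f_{t_1(u)},0,\ldots,0)$, whose norm is $\ln n$.

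*Step 1. An estimate for the Hausdorff distance.* Put $d_j=\sqrt{2/(ej)}$ for $1\le j<n$, and $d_n=0$. For $u,u'\in H$ put $\varepsilon_1=0$ and $\varepsilon_j=R\sum_{i\le j}\|f_{t_i(u)}-f_{t_i(u')}\|$ for $j\ge2$. We claim that

$$\mathcal H(G_0u,G_0u')\le\kappa(d_j+\varepsilon_j)\qquad(1\le j\le n).\tag{4.6}$$

For $j=n$ let all $x_i=0$. For $j<n$ let

$$x_i=\int_{i-1}^i\min\Big\{\frac1{ej},\frac1t\Big\}\,dt\qquad(1\le i\le n).$$

The integrand is the level function, in the sense of Halperin [7], of $t^{-1}\mathbf 1_{(j,\infty)}$. The integral of its square over $(0,\infty)$ is $2/(ej)$, so $\sum x_i^2\le d_j^2$. The sum $\sum_{i\le l}x_i$ equals $l/(ej)$ if $l\le ej$, and $\ln(l/j)$ otherwise. In both cases it is at least $\ln(l/j)$.

Let $y\in G_0u'$. Since the $y_i$ are nonnegative,

$$\sum_{i\le l}\langle y_i,f_{t_i(u)}\rangle\ge\ln\min\{l,j\}-\varepsilon_j\qquad(1\le l\le n).$$

Therefore the point

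$$w=y+(x_1f_{t_1(u)},\ldots,x_nf_{t_n(u)})+(\varepsilon_jf_{t_1(u)},0,\ldots,0)$$

lies in $\Gamma u$, and $\|w-y\|\le d_j+\varepsilon_j$.

If $\|w\|\le R$, then $w\in G_0u$. Otherwise define $\tau\in(0,1)$ by $(1-\tau)\|w\|+\tau\ln n=R$. Then $z=(1-\tau)w+\tau v\in G_0u$ and $\tau\le\|w-y\|/(R-\ln n)$. The point $\bar w=\Pi_{B_R}w$ satisfies $\|\bar w-y\|\le\|w-y\|$ and $\|z-\bar w\|\le2\tau\ln n$. Hence $\|z-y\|\le\kappa\|w-y\|$. By symmetry in $u$ and $u'$, (4.6) follows. The case $j=n$ shows that $G_0$ is $\mathcal H$-continuous.

*Step 2. $G_0$ is $k$-set-Lipschitz.* Let $A$ be bounded and $r=\chi(A)$. If $r\ge\theta$, then (4.6) with $j=1$ gives

$$\mu(G_0[A])\le\kappa d_1=\sqrt2\,k\theta\le\sqrt2\,kr.$$

If $r<\theta$, let $j\ge2$ be the largest index with $r<r_j$. Then $t_1,\ldots,t_j$ are bounded on $A$. Since $t\mapsto f_t$ is uniformly continuous, $A$ splits into finitely many pieces on which $\varepsilon_j$ is as small as we please. Thus $\mu(G_0[A])\le\kappa d_j$. This number is $0$ if $j=n$, and otherwise it equals $\sqrt2\,kr_{j+1}\le\sqrt2\,kr$.

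In all cases Lemma 2.1 gives $\mu(G_0[A])\le k\mu(A)$.

*Step 3. The displacement is bounded below.* Let $u\in H$ and $c_i=\langle u_i,f_{t_i(u)}\rangle$. By the definition of $t_j$ we have $\sum_{i\ge j}c_i^2\le r_j^2$. With $h=\sum_{i=1}^{n-1}1/i\le1+\ln n$, this gives $c_1\le\theta$ and

$$\sum_{i=2}^n(i-1)c_i^2=\sum_{j=2}^n\sum_{i\ge j}c_i^2\le\theta^2h .$$

By the Cauchy–Schwarz inequality, $\sum_{i=1}^nc_i\le\theta+\theta h\le\ln n-1$. On the other hand, $\sum_i\langle y_i,f_{t_i(u)}\rangle\ge\ln n$ for every $y\in G_0u$. Hence $d(u,G_0u)\ge1/\sqrt n$. ∎

*Remark 4.2* : The restriction of $G_0$ to $B_R$ shows that Theorem 4.2 fails for every $k>1/\sqrt e$. It also shows that $\sqrt e$ cannot be replaced by a smaller factor in either part of Theorem 4.1. Otherwise, for $k$ close to $1/\sqrt e$, the proof of Theorem 4.2 would give a fixed point of $G_0$.

*Theorem 4.5* — *Suppose that the constants fixed before (A1) violate (4.2). Then there are a maximal monotone $M$ and mappings satisfying (A1)–(A3) with these constants for which the problem (2.1) has no solution. The mappings $T$ and $G$ can be taken $\mathcal H$-continuous with bounded ranges, and all the other data linear.*

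PROOF : For some $k>1/\sqrt e$, condition (4.2) still fails when $\sqrt e$ is replaced by $1/k$. Put

$$\psi_1=\arcsin\min\Big\{1,\frac{\xi\gamma}{kL}\Big\},\qquad\psi_2=\arcsin\min\Big\{1,\frac{\lambda s}{k\sigma}\Big\}.$$

Then $\psi_1+\psi_2>0$ and $\phi_1+\phi_2+\psi_1+\psi_2\ge\pi/2$. Since $\phi_1+\phi_2<\pi$, we can multiply $\psi_1$ and $\psi_2$ by a common factor in $(0,1]$ so that

$$\frac\pi2\le\phi_1+\phi_2+\psi_1+\psi_2<\pi,\qquad kL\sin\psi_1\le\xi\gamma,\qquad k\sigma\sin\psi_2\le\lambda s.\tag{4.7}$$

Regard $H$ as the real space underlying a complex Hilbert space, and put $a=Le^{\mathrm i(\phi_1+\psi_1)}$ and $b=\sigma e^{-\mathrm i(\phi_2+\psi_2)}$. With $G_0$ from Theorem 4.4, define

$$Su=\{\eta u\},\qquad N(x,y)=\beta e^{\mathrm i\phi_1}x+\xi y,\qquad p(u)=\sigma e^{-\mathrm i\phi_2}u,\qquad m(z)=\lambda z,$$

$$T=\frac{\mathrm i\,a\sin\psi_1}{\xi}\,G_0,\qquad G=\frac{\mathrm i\,b\sin\psi_2}{\lambda}\,G_0 .$$

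By (4.7), assumptions (A1)–(A3) hold.

Let $M$ have the graph $\{(b\cos\psi_2\,w,\,-a\cos\psi_1\,w):w\in H\}$. If $\cos\psi_2>0$, then by (4.7) $M$ is multiplication by a complex number with nonnegative real part. If $\cos\psi_2=0$, then $\cos\psi_1>0$ and $M$ is the normal cone of $\{0\}$. In both cases $M$ is maximal monotone.

Suppose that (2.1) has a solution $u$. Dividing the two components by $a$ and $b$, we find $g_1,g_2\in G_0u$ and $w\in H$ such that

$$\mathrm i\sin\psi_1\,(g_1-u)=\cos\psi_1\,(w-u),\qquad-\mathrm i\sin\psi_2\,(g_2-u)=\cos\psi_2\,(w-u).$$

Eliminating $w$ gives

$$\sin\psi_1\cos\psi_2\,(g_1-u)+\cos\psi_1\sin\psi_2\,(g_2-u)=0 .$$

The two coefficients are nonnegative, and their sum is $\sin(\psi_1+\psi_2)>0$. So $u$ is a convex combination of $g_1$ and $g_2$, and $u\in G_0u$. This contradicts Theorem 4.4. ∎

## REFERENCES

1. R. R. Akhmerov, M. I. Kamenskii, A. S. Potapov, A. E. Rodkina and B. N. Sadovskii, *Measures of Noncompactness and Condensing Operators*, Birkhäuser, Basel, 1992.
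2. W. Arveson, *Duke Math. J.* **44** (1977), 329-355.
3. G. Darbo, *Rend. Sem. Mat. Univ. Padova* **24** (1955), 84-92.
4. K. Fan, *Proc. Nat. Acad. Sci. U.S.A.* **38** (1952), 121-126.
5. I. L. Glicksberg, *Proc. Amer. Math. Soc.* **3** (1952), 170-174.
6. M. Goemans and J. Kleinberg, *Math. Programming* **82** (1998), 111-124.
7. I. Halperin, *Canad. J. Math.* **5** (1953), 273-288.
8. A. Hassouni and A. Moudafi, *J. Math. Anal. Appl.* **185** (1994), 706-712.
9. C. J. Himmelberg, J. R. Porter and F. S. Van Vleck, *Proc. Amer. Math. Soc.* **23** (1969), 635-641.
10. N. J. Huang, *Appl. Math. Lett.* **9**(3) (1996), 25-29.
11. J. Lindenstrauss, *Michigan Math. J.* **11** (1964), 263-287.
12. L. W. Liu and Y. Q. Li, *J. Math. Anal. Appl.* **261** (2001), 231-240.
13. E. Michael, *Ann. of Math.* **63** (1956), 361-382.
14. S. B. Nadler, Jr., *Pacific J. Math.* **30** (1969), 475-488.
15. Yu. Nesterov and L. Scrimali, *Discrete Contin. Dyn. Syst.* **31** (2011), 1383-1396.
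16. M. A. Noor, *J. Math. Anal. Appl.* **228** (1998), 206-220.
17. K. Przesławski and D. Yost, *Michigan Math. J.* **36** (1989), 113-134.
18. N. A. Routledge, *Quart. J. Math. Oxford* (2) **3** (1952), 12-18.
19. L. Rybiński, *J. Math. Anal. Appl.* **153** (1990), 391-396.
20. B. Rzepecki, *Comment. Math. Univ. Carolin.* **24** (1983), 741-745.
21. S. H. Shim, S. M. Kang, N. J. Hung [Huang] and Y. J. Cho, *Indian J. Pure Appl. Math.* **31** (2000), 1113-1122.
22. G. Wachsmuth, *Calc. Var. Partial Differential Equations* **59** (2020), Paper 82; arXiv:1909.02934.
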